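# On Irreducible Stochastic Games with Private Information

Claude

*Autonomous unpublished manuscript*

A stochastic game with state set $S$ is called *θ-uniform* if every transition probability lies between $(1-\theta)/|S|$ and $(1+\theta)/|S|$. If the players see the state, such a game has a long-run value independent of the initial state, by the theorem of Hoffman and Karp. We consider the case in which moves are observed, rewards are not, and each player sees only a function of the state.

For every $0<\theta<1$, every finite zero-sum game with signals and rational transition probabilities is shown to be equivalent, in expected reward at each step, to a θ-uniform game. The equivalence doubles the length of play and enlarges the rewards. A second construction gives θ-uniform games in which, moreover, all pairs of observations are nearly equally likely. It applies, with a slowdown depending on θ, to a class of games with observed state that may use two unbounded stacks.

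## 1. Introduction

In 1966, Hoffman and Karp [9] studied the stochastic games of Shapley [15] under the hypothesis that play never ends and every pair of stationary strategies gives an irreducible chain. They proved that the average reward has a value, the same for all initial states, and they showed how to approximate it. Their players see the state, and in that case Mertens and Neyman [13] later obtained a value without irreducibility.

When the players receive only signals, the general theory breaks down. The infinite game may have no value [1], the values of the finite games may fail to converge [17], and even for one player no algorithm approximates the long-run value [11]. In all these examples some feature of the state lasts forever, so irreducibility is the natural remedy.

In two cases it is known to work. Chatterjee, Lurie, Saona and Ziliotto [3] treat players who observe the moves and one common signal. Under a Doeblin condition, which holds if every pair of next state and signal has positive probability, they recover all three conclusions of Hoffman and Karp. (They also show that a weaker condition, which permits absorbing states, is insufficient.) Gensbittel and Renault [7, Example C] obtain a value independent of the initial distribution when each player watches one of two independent, uncontrolled, irreducible aperiodic chains.

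This paper determines how much irreducibility restricts a game in which both players have private information. It does not restrict it at all. Theorem 1 represents an arbitrary finite game with signals, having rational probabilities, by a game with observed moves and almost uniform transitions. The representation is exact, so the long-run theory of these very special games is the whole long-run theory.

In the games of Theorem 1 some pairs of observations are impossible, and a player can sometimes be certain that his opponent has lied. Theorem 2, which is harder, removes this feature: whatever has happened, the hidden part of the next state and the two observations are almost independent and almost uniform. Such games still represent every ordinary stochastic game with rational probabilities, and they can force a player to run a Turing machine forever.

Both proofs make a player keep a secret which is perfectly hidden while he obeys certain rules. Any breach gives his opponent some information about it, and no later conduct can make that information obsolete.

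We borrow several tools: secret sharing [14], one-time truth tables [10], authentication by hashing [16], and the exponential mechanism [12]. The use of competing players as a checked tape goes back to Feige and Shamir [4]; related chains of checks occur in [2] and [6]. The Appendix uses a hierarchy of clusters in the manner of Gács [5].

## 2. Games with Signals and Their Representation

A *game with signals* has finitely many states, moves and signals, and a known initial state. If moves $k,l$ are chosen in state $i$, the first player receives $a(i,k,l)\in[0,1]$ from the second. A triple $(j,c^1,c^2)$ is then drawn with probability $q(j,c^1,c^2\mid i,k,l)$. The next state is $j$, and player $\nu$ is told $c^\nu$. Each player remembers his own moves and signals and learns nothing else. For behavior strategies $\sigma,\tau$, let $r_n(\sigma,\tau)$ be the expected reward at step $n$. Let $v_n$ be the value of the game whose payoff is the average of $r_1,\dots,r_n$.

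Fix $0<\theta<1$.

*Definition.* A *θ-uniform game* is a finite stochastic game with real rewards and
$$\frac{1-\theta}{|S|}\le p_{ij}^{kl}\le\frac{1+\theta}{|S|}\qquad\text{for all } i,j,k,l.$$
The first state is drawn from a given distribution. Both players observe all moves. Before each step, each observes a prescribed function of the state. The game is *in product form* if $S=S_0\times S_1\times S_2$ and player $\nu$ observes the coordinate in $S_\nu$.

*Definition.* A game $\Gamma^*$ *represents* $\Gamma$ *with period* $L$ if there are maps $\sigma\mapsto\sigma^*$ and $\tau^*\mapsto\tau$ such that
$$r_n^*(\sigma^*,\tau^*)\ge r_{\lceil n/L\rceil}(\sigma,\tau)\qquad\text{for all }\sigma,\ \tau^*,\ n,\tag{1}$$
and maps $\tau\mapsto\tau^*$, $\sigma^*\mapsto\sigma$ for which the reverse inequality holds.

Representations can be composed. If $\Gamma^*$ represents $\Gamma$, then $v^*_{Ln}=v_n$. The two games also have the same sup inf and the same inf sup for the payoff used in [9], namely $\limsup_n (r_1+\dots+r_n)/n$. Finally, if either has a *uniform value* (a number which each player can secure within any $\varepsilon$, by one strategy, in all sufficiently long finite games), then the other has the same one.

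The rewards of our representing games will be large, and this is unavoidable. If the rewards of a θ-uniform game are bounded by $A$, each player can secure at every step after the first, within $\theta A$, the value of the one-step game with uniformly distributed state.

## 3. Games with a Short Memory

It is convenient to work with an intermediate class of games. In a *game with short memory*, step $n$ begins with an independent uniform draw $\xi_n$ from a finite set $X$. Each player sees a prescribed function of $\xi_n$. Each then chooses a move having an *open* part, which the opponent sees, and a *sealed* part, which he does not.

The *record* $\rho_n$ consists of the draw and the moves. The *window* is $\omega_n=(\rho_{n-H},\dots,\rho_n)$, where $H$ is fixed and the records before step 1 all equal one of finitely many start symbols. The reward is a function $R(\omega_n)$.

After the step a fixed number of random signs $\pm1$ are drawn, independently given the past. Each is shown to one designated player. At most six are *strong*, with means $\delta\varphi(\rho_n)$, where $\delta=\theta/20$. The others are *weak*, with means $\eta\psi(\omega_n)$. Each sign has its own function $\varphi$ or $\psi$, with values in $[-1,1]$.

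*Lemma 1.* If $\eta>0$ is small enough, a game with short memory is represented with period 1 by a θ-uniform game. The bound on $\eta$ does not depend on $R$. The start symbol affects only the initial distribution. If $X$ is a single point, the representing game is in product form.

*Proof.* For each weak sign, and for the reward, put into the state a separate hidden bank of $H$ registers. Register $k$ holds $k$ records and a sign. Let register 0 be the empty list with sign $+$. After step $n$, register $k+1$ receives with probability $\gamma$ the old content of register $k$, with $\rho_n$ appended. Otherwise it is filled uniformly at random. These choices are independent. The initial distribution is obtained by running this rule for $H$ steps on the start symbol.

The random choices leading to the content $(\hat\omega,\epsilon)$ of register $H$ at step $n$ have affected nothing that the players have seen. With probability $\gamma^H$ this content is the true list with sign $+$. Otherwise its sign is uniform and independent of the list. Hence, for any function $f$,
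$$\gamma^{-H}\epsilon\, f(\hat\omega,\rho_n)$$
has conditional mean $f(\omega_n)$, given all records and all signs shown so far. Replace $R$ and each $\psi$ by this expression, computed from its own bank. The joint law of the records and the signs shown is unchanged, and so are the expected rewards.

Put the current draw and the latest signs into the state. Identify the sealed parts with elements of cyclic groups, and put into the state a fresh uniform *pad* for each player, seen only by him. In place of a sealed part he announces its sum with his pad. His opponent then sees independent uniform symbols, which he could have generated himself. Thus all moves may be observed.

Each transition probability is a product of factors. Those of the draw and the pads are uniform. Those of the strong signs together differ from uniform by a factor between $1-\theta/2$ and $1+\theta/2$. The rest can be made as nearly uniform as we please by choosing first $\gamma$, and then $\eta\gamma^{-H}$, small. If there is no draw, the state consists of the registers, the signs and pad of player 1, and those of player 2, which is the product form. ∎

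## 4. Representation of Games with Signals

*Theorem 1.* Every game with signals whose transition probabilities are rational is represented with period 2 by a θ-uniform game.

*Proof.* Follow each step by an idle step, in which the moves are ignored, the reward is repeated and the signals are constant. Signals may then be delivered one step late without changing the game. By duplicating moves and adding unused states and signals, we may suppose that states, moves and signals all range over $\mathbb Z_m$, with $m\ge10$. We represent this game with period 1 by a game with short memory, with $H=1$.

*The draw.* A *splitting* of an element of a finite abelian group is a uniformly random list of summands adding up to it. The draw consists of:

(a) independent uniform $u^\nu,b^\nu,g^\nu\in\mathbb Z_m$ and $h^\nu\in\{1,2,3\}$, for $\nu=1,2$;

(b) for each $e=(e_0,e_1,e_2)\in\mathbb Z_m^3$, an outcome $(j,c^1,c^2)$ with law $q(\cdot\mid e_0+u^1+u^2,\ e_1-b^1,\ e_2-b^2)$, and splittings
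$$j=x^1(e)+x^2(e),\qquad c^1=y^2(e)+z^1(e),\qquad c^2=y^1(e)+z^2(e);$$

(c) a splitting $U^\nu$ of the vector $(u^\nu,g^\nu,0)$ into three summands, and a splitting $V^\nu(e)$ of each vector $(x^\nu(e),g^\nu,y^\nu(e))$ into three summands.

Since $q$ is rational, this is a function of a uniform draw. Player $\nu$ sees $b^\nu$, $h^\nu$, $U^\nu$, all $V^\nu(e)$ and all $z^\nu(e)$. He also sees summand number $h^\nu$ of each of his opponent's splittings in (c). We call $g^\nu$ his *secret*.

*The moves.* The open move of player $\nu$ is a triple of vectors $\Delta^\nu$ and a number $e_\nu$. We interpret $e_\nu-b^\nu$ as his move in the original game. Let $e_0$ be the sum of the first coordinates of all six announced vectors, and write $e(n)$ for $(e_0,e_1,e_2)$ at step $n$. The *rule* is that
$$\Delta_n^\nu=V_{n-1}^\nu(e(n-1))-U_n^\nu.\tag{2}$$
At step 1 the $V_0^\nu$ are fixed triples whose first coordinates add up to the initial state, and the middle coordinates are exempt from the rule. Let $I_n^\nu=1$ if player $\nu$ breaks the rule at step $n$, and $I^\nu_n=0$ otherwise.

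The sealed move is a *bet*, a function $\beta^\nu:\mathbb Z_m\to\{\pm1\}$. Write $\tilde\beta$ for $\beta$ minus its average. After step $n$ the opponent of player $\nu$ receives, for each $w\in\mathbb Z_m$, a weak sign with mean $\eta I_n^\nu\,1[g_n^\nu=w]$. The reward is
$$a(e_0+u^1+u^2,\ e_1-b^1,\ e_2-b^2)+I_n^2-I_n^1+\frac{90}{\eta}\big(\tilde\beta^1(g^2_{n-1})-\tilde\beta^2(g^1_{n-1})\big),\tag{3}$$
the last term being omitted at step 1.

*The strategy.* By symmetry it suffices to prove (1). Given $\sigma$, player 1 obeys the rule, announcing zero in the exempt coordinates. He recovers his signal from step $n-1$ by adding $z^1_{n-1}(e(n-1))$ to the third coordinate of the sum of $\Delta_n^2$. He chooses his moves by $\sigma$. His bets are described below.

While both players obey the rule, $e_0+u^1+u^2$ is the state $j$ of the outcome selected at the preceding step. Thus the selected outcomes form a play of the original game.

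Consider what player 2 learns. Of the two splittings in (2), with $\nu=1$, he sees one summand each. Adding the same vector to both, in a position where he sees neither, changes nothing in his view. If we generate the summands he sees first, and the others only when needed, it follows that he can simulate $\Delta_n^1$ from its sum. This sum is
$$(x^1_{n-1}-u^1_n,\ \ g^1_{n-1}-g^1_n,\ \ y^1_{n-1}).$$
Its first two coordinates, and the number $e_1$, are masked by fresh uniform variables. The third tells him just his own signal $c^2$. His halves of the splittings in (b) are uniform and independent of the outcomes and of $u^1,b^1,g^1$. At step 1 he learns $u^1_1$, which is independent of the play.

Hence, up to his first breach, he can generate his whole view from his moves and signals in the original game. Let $\tau$ do this and imitate $\tau^*$, continuing arbitrarily after a breach. Before the first breach, the first term of (3) is the reward under $(\sigma,\tau)$. Moreover, breach or no breach, adding a constant to all the $g_n^1$ does not change the law of his view. His bets therefore have mean zero.

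Player 1 can check summand $h$ of $\Delta_s^2$ whenever $h^1_{s-1}=h^1_s=h$, and at step 1 whenever $h^1_1=h$. If he has noticed no breach, he makes a constant bet, worth zero. Otherwise let $s<n$ be the last step at which he noticed one. Let $d$ be the value of $g^2_s-g^2_{n-1}$ implied by the announcements at steps $s+1,\dots,n-1$. He takes for $\beta^1(w)$ the sign he received for $w+d$ after step $s$. This bet earns on average $90(1-1/m)$ if $d$ is correct, and $-90/m$ otherwise.

The indices $h^1_s$ and his weak signs affect only his sealed bets, so we may condition on the rest of the play. If there has been a breach before step $n$, he notices the last one with probability at least $1/9$, and then $d$ is correct. His bet thus earns at least $90(1/9-1/m)\ge1$. At the step of the first breach he receives $I_n^2=1$. Since the original rewards lie in $[0,1]$, (1) follows. Lemma 1 completes the proof. ∎

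## 5. Representation in Product Form

A *stack game* has finitely many control states and two stacks, initially empty, whose cells carry symbols from a finite alphabet. In control state $s$ the players choose moves $k,l$ from finite sets, and the reward is $a(s,k,l)\in[0,1]$. On each stack one cell is either pushed or popped, according to $s$. The symbols pushed are determined by $s$ and the symbols popped. These data, with $k$ and $l$, determine the next control state. Both players see everything.

A *child* of a cell is a cell pushed directly on top of it. We require that in every play no empty stack is popped, and that every cell which is popped has had at most three children.

An ordinary stochastic game, with observed states and moves, rational probabilities and rewards in $[0,1]$, is represented with period 1 by a stack game. Its stacks are only pushed. Chance is replaced by the sum of two residues named by the players, which either player can make uniform; this is the jointly controlled lottery of [1].

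*Theorem 2.* There is an $L$, depending only on θ, such that every stack game is represented with period $L$ by a θ-uniform game in product form. The initial control state affects only the initial distribution. For rational θ and rational rewards, the construction is effective and gives rational data.

We construct a game with short memory and no draws. Player 2 reports the play of the stack game and keeps a secret bit. One weak sign can no longer tell player 1 when a lie occurred. We therefore make player 2 write the bit into many cells and produce them again later, so that a change of the bit leaves a growing trail.

*The moves.* An integer $M\ge2$, depending only on θ, will be chosen in §6. Put $L=M+1$ and $D=2M+5$. Let $\mathbb F$ be a field of characteristic 2 with more than $10D+1$ elements, large enough to encode a pair (sign, symbol). Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. There are six stacks: the two of the given game, and four *check stacks*, whose symbols are blank.

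At each step both players openly choose moves of the stack game. Player 1 openly commands a push or a pop for each check stack. Player 2 openly *declares* a phase in $\{0,\dots,M\}$, a control state, and the symbols popped. The sealed parts are:

- for player 2, a *color* $g=\pm1$, and for each stack a list $(f_1,\dots,f_D)\in\mathbb F^D$;
- for player 1, a *bet* $\pm1$, and for each stack a *probe* $(\alpha,\beta)$ and a *key* $\kappa$, both in $(\mathbb F\setminus\{0\})\times\mathbb F$.

The *word* presented on a stack is the polynomial $F(x)=\sum_{i=0}^Df_ix^i$. Here $f_0$ encodes the color and the symbol pushed or popped according to the declaration. For $\kappa=(\alpha,w)$ put
$$m_F(\kappa)=\chi(f_1+f_2\alpha+f_3w).$$

*Periods.* The first declaration should show phase 0 and the initial control state. Thereafter the phase should advance by 1 modulo $L$, with the rest unchanged except at phase 0. There the control state should be the one computed from the preceding declaration and the moves made $L$ steps earlier, and the symbols are unrestricted. Any other declaration is a *fault*. A false symbol at phase 0 is thus not a fault.

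A *period* is a run of $L$ steps with phases $0,\dots,M$ and no fault, except possibly at its first step. Only the moves and commands of phase 0 count, so a period performs one operation on each stack. It is *steady* if the color and the lists are constant during phases $1,\dots,M$. Its *color*, and its list on each stack, are those most frequent during these phases, with ties broken by a fixed rule. These determine its *word* on each stack. Its keys are those of phase $M$.

*The signs.* All signs are shown to player 1. Their means are zero except as follows.

(a) After each step of nonzero phase, each stack gives a strong sign with mean $\delta\chi(\beta F(\alpha))$, where $(\alpha,\beta)$ is the probe and $F$ the word presented.

(b) At the end of a period of color $g$ there is a weak *alarm sign*. Its mean is $\eta g$ if the last $2L$ steps contain a fault or an unsteady period.

(c) At the end of a period which follows another without a fault, each stack gives a weak *link sign* with mean $\eta PQ$. Let $g$, $F$ and $\kappa=(\alpha,w)$ be the color, word and key of the period, and let $F^-$ be the word of the preceding period. Then
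$$P=\begin{cases}1[F^-(\alpha)=w]&\text{if the preceding period pushed,}\\ m_{F^-}(\kappa)&\text{if it popped;}\end{cases}$$
$$Q=\begin{cases}m_F(\kappa)&\text{if this period pushes,}\\ g\cdot1[F(\alpha)\ne w]&\text{if it pops.}\end{cases}$$

*The reward.* If the last $2L$ steps, including the present one, contain a fault, the reward is 1. Otherwise it is
$$a(s,k,l)+A\cdot(\text{bet})\cdot(\text{color of the last period completed before this step}).\tag{4}$$
Here $s$ is the declared state, $k,l$ are the moves of the latest phase 0, and the second term is omitted during the first period. We put
$$\mu=\eta^4/|\mathbb F|,\qquad A=5/\mu .$$
A window with $H=4L$ suffices, so Lemma 1 applies.

*The strategy of player 2.* Given $\tau$, he plays $\tau$ at phase 0, plays a fixed move at the other phases, and declares truthfully. He chooses one uniform color $g$ and keeps it. For each push he draws a fresh uniform list. He presents it during phases $1,\dots,M$ of that period and of the period in which the cell is popped. If told to pop an empty check stack he uses a fresh list, as though the stack had begun with infinitely many cells.

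*Lemma 2.* Against this strategy, the history seen by player 1 is independent of $g$.

*Proof.* Fix such a history, including all probes and keys. Given $g$ and the lists, its probability is a constant times $\prod(1+y\cdot\text{mean of }y)$, the product being over the signs $y$ received. The alarm signs have mean zero.

Each word is evaluated in this product at no more than $2M+2$ points, all nonzero. The coefficients $f_4,\dots,f_D$ make its values at distinct points uniform and independent of $f_0,\dots,f_3$. We may therefore condition on all these values without changing the joint law of $g$ and the triples $(f_1,f_2,f_3)$. Averaging over such a triple gives
$$E\,m_F(\kappa)=0,\qquad E\,m_F(\kappa)m_F(\kappa')=1[\kappa=\kappa'].\tag{5}$$

Expand the product. A term involves $g$ only if it contains the link factor of a period that pops some cell $v$, say with key $\kappa=(\alpha,w)$. The term then contains $1[F_v(\alpha)\ne w]$.

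If the preceding period pushed, it pushed $v$. The term then also contains $1[F_v(\alpha)=w]$, and is zero. If the preceding period popped a cell $u$, the term contains $m_{F_u}(\kappa)$. The function $m_{F_u}$ occurs in at most one other factor, that of the period which pushed $u$. By (5) the term averages to zero unless it contains that factor, with the same key. In that case $u$ is a child of $v$, and we repeat the argument with the period preceding the push of $u$.

We must eventually reach either the push of $v$ or a missing factor. So every term involving $g$ has mean zero. ∎

Thus every bet has mean zero. The signs tell player 1 nothing about the randomization in $\tau$, since he could simulate the color and the lists himself. This simulation turns $\sigma^*$ into a strategy $\sigma$ with $r^*_n(\sigma^*,\tau^*)=r_{\lceil n/L\rceil}(\sigma,\tau)$, and proves one half of Theorem 2.

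## 6. A Strategy for the First Player

Number the completed periods $0,1,2,\dots$. Player 1 commands the check stacks by a fixed schedule, indexed by these numbers. The following lemma is proved in the Appendix.

*Lemma 3.* There are a schedule for four stacks and an absolute constant $C\ge1$ with these properties.

(a) Every cell has at most three children.

(b) Let the periods $s,\dots,t$ be colored so that $s$ and $t$ differ. Call one of them *bad* if it pushes a cell which is popped, not later than $t$, in a period of the other color. Then there are bad periods $p_1<\dots<p_\ell$, with $\ell\ge1$, such that
$$\big(1+\min(p_1-s,\ t-p_1)\big)\prod_{i<\ell}(p_{i+1}-p_i)\le C^\ell .$$

Put
$$c=10^{-5}C^{-2},\qquad \Lambda=200/c,\qquad \varepsilon=\frac1{2\Lambda},\qquad M=\Big\lceil\frac{75}{\varepsilon\delta^4}\Big\rceil .$$

Given $\sigma$, player 1 follows it at phase 0 as long as all earlier declarations have been true, and otherwise plays a fixed move. For each cell he draws a uniform key, $M$ independent uniform probes, and a uniform permutation $\pi$ of $\{1,\dots,M\}$. He uses probe $i$ at phase $i$ of the push and at phase $\pi(i)$ of the pop. In each period, on each stack, he submits the key of the cell that was on top when the period began.

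Player 2 sees none of these sealed choices and none of the signs, and they do not affect the open moves of player 1. *For the rest of this section we condition on all open moves and all moves of player 2.*

Write $p(v)$ and $p'(v)$ for the periods which push and pop a cell $v$. Call $v$ *broken* if the words of these periods on its stack differ. Call it *suspect* if it is broken or one of the two periods is unsteady. A cell whose two periods have different colors is broken.

Let $y_i$ and $y_i'$ be the strong signs for $v$ at phase $i$ of the two periods. Player 1 *flags* $v$ if
$$T=\frac1{M\delta^2}\sum_i y_i\,y'_{\pi(i)}<0.8 .$$

*Lemma 4.* The flags are independent. A broken cell is flagged with probability at least $1-\varepsilon$. A cell which is not suspect is flagged with probability at most $\varepsilon$.

*Proof.* Different cells use different probes and signs. Let $F_i$ and $F_j'$ be the words presented at phase $i$ of the push and phase $j$ of the pop. Given $\pi$, the products $y_iy'_{\pi(i)}$ are independent, with means $\delta^2\Pr[F_i(\alpha)=F'_{\pi(i)}(\alpha)]$. This probability is 1 for equal words and at most $0.1$ for unequal words. So $ET=1$ if the cell is not suspect.

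If two distributions have different most frequent elements, independent samples from them agree with probability at most $1/2$. Apply this to the colors or the lists; if the symbols differ, the words never agree. It follows that $ET\le0.55$ for a broken cell.

Given $\pi$, the sum has variance at most $M$. Its conditional mean has the form $\sum_i d_{i,\pi(i)}$ with $|d_{ij}|\le1$, and such a sum has variance at most $\sum d_{ij}^2/(M-1)\le2M$ by [8]. Hence $\operatorname{Var}T\le3/(M\delta^4)$, and Chebyshev's inequality gives the result. ∎

Now consider the bet at a step where (4) applies, and let $t$ be the last completed period. If there has been no fault, and no false symbol in a completed period, player 1 tosses a coin. Otherwise he defines a *seed* $v_0$ and a set $\mathcal C$ of cells.

- If there has been a fault, let $t_0$ be the first period beginning at or after the last fault. Then $t_0\le t$, and the alarm sign of $t_0$ has mean $\eta$ times its color. The seed is a fictitious childless cell with $p(v_0)=t_0-1$ and $p'(v_0)=t_0$. The set $\mathcal C$ consists of the check cells pushed and popped in $[t_0,t]$.
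- If there has been no fault, the seed is a cell whose symbol was falsely declared at the earliest such occasion. It is broken. The set $\mathcal C$ consists of the check cells pushed and popped in $[0,t]$, and the cells of the given game popped not later than the seed.

A cell of $\mathcal C$ has at most three children, all in $\mathcal C$. The *anchors* of $v$ are the periods $p(v)+1$, $p'(v)$ and $t$, and the periods which push its children. Put
$$K(v,u)=10^{-5}\sum_{s\text{ an anchor of }v}\big(1+|p(u)-s|\big)^{-2}.$$
There are at most six anchors, and each period pushes at most six cells. Therefore
$$\sum_uK(v,u)\le1/100.\tag{6}$$

Player 1 selects at random a sequence $v_0,v_1,\dots,v_m$, with $m\ge0$, with $v_1,\dots,v_m\in\mathcal C$, and with $p(v_0)<\dots<p(v_m)$. Its probability is proportional to the weight
$$\prod_{i=1}^mK(v_{i-1},v_i)\,\Lambda^{1[v_i\text{ flagged}]}.$$
Changing one flag changes the probability of any sequence by a factor at most $\Lambda$.

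*Lemma 5.* With probability at least $0.96$ the last cell $v=v_m$ has all of these properties:

(i) it is the seed or is suspect;

(ii) none of its children is broken;

(iii) the periods $p(v)+1$ and $p'(v)$ have the color of $t$.

*Proof.* Compare each sequence with the one obtained by deleting its last cell. By (6), whatever the flags, the probability that $m\ge1$ and $v$ is unflagged is at most $1/100$.

Next fix a sequence with $m\ge1$ whose last cell is not suspect. The probability that it is selected with that cell flagged is at most $\Lambda\varepsilon/(1-\varepsilon)\le1$ times the probability that it is selected with that cell unflagged. So (i) fails with probability at most $1/50$.

Suppose that a sequence violates (ii) or (iii). Then it can be extended by $\ell\ge1$ broken cells in such a way that the new factors $K$ have product at least $c^\ell$. If (ii) fails, append a broken child. If (iii) fails, apply Lemma 3(b), with $s$ the offending period, and append one broken cell from each of $p_1,\dots,p_\ell$. Here we use that $s$ and $t$ are anchors of $v$, and that $p_i+1$ is an anchor of the $i$-th new cell. Fix one such extension for each violating sequence, without reference to the flags.

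Condition on all flags except those of the $\ell$ new cells. Let $\pi^+$ be the probability of selecting the original sequence when all of them are flagged. Each missing flag multiplies this probability by at most $\Lambda$, so its average is at most
$$(1+\varepsilon\Lambda)^\ell\pi^+=(3/2)^\ell\pi^+.$$
The extended sequence is selected with probability at least
$$(1-\varepsilon)^\ell(c\Lambda)^\ell\pi^+\ge100^\ell\pi^+.$$
For each $\ell$, different sequences have different extensions. Hence the violating sequences have total probability at most $\sum_{\ell\ge1}(0.015)^\ell<1/50$. ∎

*Completion of the proof of Theorem 2.* To *damp* a sign by a factor $x\in[0,1]$ is to multiply it by an independent sign of mean $x$. If $v$ is the fictitious seed, player 1 bets the alarm sign of $t_0$, damped by $\mu/\eta$. Otherwise he bets one of three signs, chosen uniformly:

- the alarm sign of $p(v)+1$, damped by $\mu/\eta$;
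- the alarm sign of $p'(v)$, damped by $\mu/\eta$;
- the product of the link signs, on the stack of $v$, of the periods which push its $k$ children and of the period which pops it, damped by $\eta^{3-k}$.

The keys and the weak signs are independent of the selection. All the link signs in the product use the key $\kappa=(\alpha,w)$ of $v$. Write $F_u,F_u'$ for the words at the push and the pop of a cell $u$, and $g_p$ for the color of period $p$. The third sign has mean
$$\eta^4g_{p'(v)}\;E_\kappa\Big[\,1[F_v(\alpha)=w\ne F_v'(\alpha)]\prod_{u\text{ a child of }v}m_{F_u}(\kappa)\,m_{F_u'}(\kappa)\Big].$$
This is at most $\mu$ in absolute value. If no child is broken, it equals $\mu g_{p'(v)}\Pr[F_v(\alpha)\ne F_v'(\alpha)]$, and this probability is at least $0.9$ when $v$ is broken.

Suppose that (i)–(iii) hold. Then each of the three signs, multiplied by $g_t$, has nonnegative mean. Since $v$ is suspect, one of these means is at least $0.9\mu$. For the fictitious seed the mean is $\mu$. In all other cases the mean is at least $-\mu$. Therefore the bet earns on average at least
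$$A\mu\,(0.96\cdot0.3-0.04)>1.$$

Let $\tau$ imitate $\tau^*$, supplying the scheduled commands itself, until a fault occurs or a period containing a false symbol is completed. Let it continue arbitrarily. Until that time the expected rewards in the two games agree. Afterwards the conditional expected reward at every step is at least 1, which bounds every reward of the stack game. This proves (1). Lemma 1 now gives the theorem, all the choices being effective. ∎

## 7. Consequences

Aumann, Maschler and Stearns [1] give a game with rational data and incomplete information on both sides in which the sup inf of the long-run payoff is less than the inf sup. By Theorem 1, *there is a θ-uniform game which has no value for the payoff of Hoffman and Karp.* Any other example with rational probabilities, such as that of [17], is transferred in the same way. Theorem 2 gives the following.

*Corollary.* For every rational $0<\theta<1$, the following hold among θ-uniform games in product form with rational data.

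(a) There is a game with uniform value 0 from one initial distribution and 1 from another.

(b) There is a game in which $v_n$ does not converge.

(c) No algorithm distinguishes games with uniform value 0 from games with uniform value 1.

*Proof.* For (a), take two absorbing control states, with rewards 0 and 1.

For (b) and (c), keep a tape on the two stacks. A *sweep* pops it from one stack and pushes it, rewritten by the finite control, on the other. The first cell pushed is marked, so that the end of the next sweep is recognized. One further step pushes a blank on the receiving stack, and on the other a cell which is never popped. Every popped cell then has at most one child, and the $j$-th sweep takes $j+O(1)$ steps. The moves of the players are ignored.

For (b), increase a binary counter once in every two sweeps, and switch the reward between 0 and 1 whenever the counter gains a digit. The lengths of the intervals of constant reward have ratio tending to 4, so the averages do not converge. For (c), simulate one step of a Turing machine in every two sweeps, and change the reward from 0 to 1 if it halts. ∎

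Both constructions rely on the rewards being unobserved and on the moves being observed without error. We do not know whether every game with signals and rational probabilities can be represented in product form.

## Appendix: On the Schedule of the Check Stacks

*Proof of Lemma 3.* Stack 1 is pushed in even periods and popped in odd ones, and stack 2 the reverse. Thus any two consecutive periods are joined by a cell.

Put $u_j=300^j$. The operation of stack 3 in period $p$ is decided by the lowest digit of $p$, in base 300, which lies in $[50,250)$. It is a push if that digit is below 150, or if there is no such digit, and a pop otherwise. Stack 4 uses the same rule on the digits of the formal sum $p+150(u_0+u_1+\cdots)$. A pop of an empty stack belongs to no cell.

For either stack, a *$j$-block* is a maximal run of periods whose digits agree in all places from $j$ on. A full $j$-block has length $u_j$. Applying the rule to these digits gives it a type, $U$ (push) or $D$ (pop). The types of its sub-blocks are
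$$U\to U^{50}\,(U^{100}D^{100})\,U^{50},\qquad D\to D^{50}\,(U^{100}D^{100})\,D^{50}.$$
Call the part in parentheses the *arch*, and the other hundred sub-blocks *outer*.

A *$j$-link* is a pair of $j$-blocks which are matched when $U$ and $D$ are read as brackets. A 0-link is a cell. Since arches cancel, the outer sub-blocks of a $j$-link form 100 disjoint $(j-1)$-links.

A letter $U$ in an arch has at most one child. The fiftieth outer letter of a block of type $U$ has at most three: the next outer letter, and the first letters of the arches in that block and in its partner. The last outer letter has as many children as the block itself. Every other outer letter has one. The digits of a period are not all 299, so in passing to larger blocks we cannot remain in the last outer position forever. This proves (a).

The boundaries of the $(j+1)$-blocks of stack 4 lie within $u_j$ of the midpoints of those of stack 3. Any point $z$ is therefore at least $74u_j$ from the boundaries for one of the two stacks. The first and last sub-blocks of the corresponding arch give the following.

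(L) If $z\ge u_{j+1}$, some $j$-link has its blocks on opposite sides of $z$, at distance more than $10u_j$ from $z$, and lies within $u_{j+1}$ of $z$.

We turn to (b). A *0-cluster* is a bad period. For $j\ge1$, a *$j$-cluster* is a union of two $(j-1)$-clusters, one wholly before the other, which has diameter at most $5u_j$. The *span* of a cluster is the least interval containing it, and distances from a cluster are measured from its span.

A $j$-cluster has $2^j$ points. The logarithm of the product of its gaps is at most
$$\sum_{i=1}^j2^{j-i}\log(5u_i)=O(2^j).$$
If it lies within $u_{j+1}$ of $s$ or $t$, it satisfies the inequality in (b) with an absolute constant. So assume that

(∗) for no $j$ is there a $j$-cluster within $u_{j+1}$ of $s$ or $t$.

We show that $s$ and $t$ then have the same color.

Call a set *$j$-free* if no $j$-cluster is within $5u_j$ of it. Call a point *$j$-safe* if it is $i$-free for all $i\le j$.

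(A) *A $j$-free interval of $u_j$ periods contains a $j$-safe point. If both blocks of a $j$-link are $j$-free, some cell joins a $j$-safe point of one to a $j$-safe point of the other.*

This is clear for $j=0$. For $j\ge1$, the $(j-1)$-clusters within $5u_{j-1}$ of the interval lie in a stretch of length at most $u_j+20u_{j-1}\le5u_j$. Two with disjoint spans would form a forbidden $j$-cluster. Hence their spans have a common point, and every sub-block more than $10u_{j-1}$ from that point is $(j-1)$-free. At most 22 sub-blocks are thus excluded, and at most 44 of the 100 sub-links of a link. Induction applies to any remaining one.

(B) *Two $j$-safe points $x<y$ of $[s,t]$ with $y-x\le2u_j$ have the same color.*

For $j=0$ no period of $[x,y]$ is bad, and stacks 1 and 2 give the result. Let $j\ge1$ and put $J=[x-u_j,\ y+u_j]$. The $(j-1)$-clusters within $5u_{j-1}$ of $J$ lie in a stretch of length at most $5u_j$, and within $5u_j$ of $x$. As before, their spans have a common point $z$. The union of these spans is thus an interval $Z$, empty if there are no such clusters.

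Consider two $(j-1)$-safe points of $J\cap[s,t]$ which are not separated by $Z$. All points between them are $(j-1)$-free. Cut the stretch between them into intervals of $u_{j-1}$ periods and a shorter remainder. By (A) we obtain a chain of $(j-1)$-safe points with gaps at most $2u_{j-1}$. By induction the two points have the same color.

This settles (B) unless $Z$ separates $x$ from $y$. In that case (∗) shows that $z$ is more than $u_j$ from $s$ and $t$. By (L) there is a $(j-1)$-link in $J\cap[s,t]$ whose blocks are $(j-1)$-free and lie on opposite sides of $Z$. By (A) it contains a cell with $(j-1)$-safe ends. The earlier end is not bad, so the ends have the same color. One has the color of $x$ and the other that of $y$. This proves (B).

By (∗), $s$ and $t$ are $j$-safe for every $j$. Taking $j$ large in (B) contradicts the hypothesis that their colors differ. ∎
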